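# Exact adaptive pointwise estimation on Sobolev classes: the effect of the height of the density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ from a Sobolev class $W(\beta,L)$ of unknown regularity is estimated at a point $x_0$. Butucea (2001) attained the normalization $c(f(x_0))(\log n/n)^{(2\beta-1)/(4\beta)}$ and proved that the function $c$ cannot be multiplied by a number smaller than one. For each fixed $\beta$ we find the exact lower envelope of the continuous functions that can replace $c$. It lies strictly below $c$ at every positive height $f(x_0)$. The lower bound holds for all estimators that adapt up to factors $n^{o(1)}$, and one estimator attains it. If the radius $L$ is known and large enough, and the set of regularities has a gap above $\beta$, the logarithm is needed only up to a critical height. We locate this transition to within a vanishing fraction of the adaptive rate. At any fixed distance above it, adaptation costs nothing, not even a constant factor.

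**Keywords** Density estimation, sharp adaptation, pointwise risk, local lower bound, Gagliardo–Nirenberg inequality

**MSC (2020):** Primary 62G07; secondary 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\mathbb R$. We estimate $f(x_0)$ under the loss $|\cdot|^q$, $q>0$, and take $x_0=0$. We call $f(0)$ the *height* of $f$. For $\beta>1/2$ put
$$|f|_\beta^2=\frac1{2\pi}\int|\mathcal Ff(u)|^2|u|^{2\beta}\,du,\qquad r_\beta=\frac{2\beta-1}{4\beta},\qquad \phi_{n,\beta}=\Big(\frac{\log n}{n}\Big)^{r_\beta},$$
where $\mathcal F$ is the Fourier transform. The Sobolev class $W(\beta,L)$ consists of the continuous densities with $|f|_\beta\le L$. Its minimax rate is $n^{-r_\beta}$.

Butucea [3] treated a known radius $L$ and an unknown $\beta$ in a growing discrete set. Define
$$c(\beta,L,\theta)=2\beta\, b_\beta L^{\frac1{2\beta}}\Big(\frac{q\theta}{2\beta(2\beta-1)}\Big)^{r_\beta},\qquad b_\beta^2=\frac1{2\pi}\int\frac{|u|^{2\beta}\,du}{(1+|u|^{2\beta})^2}.$$
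For $\rho_n\to0$ with $\liminf\rho_n\log n>0$, she constructed an estimator such that
$$\limsup_{n\to\infty}\ \sup_\beta\ \sup_{f\in W(\beta,L),\ f(0)\ge\rho_n}E_f\left|\frac{\widehat f_n-f(0)}{c(\beta,L,f(0))\,\phi_{n,\beta}}\right|^q\le1, \tag{1.1}$$
and she showed that the number 1 cannot be lowered.

The normalization in (1.1) is a function of the height, whereas the lower bound of [3] uses dilated densities whose height tends to zero. The best constant at a given positive height is therefore left open.

Exact pointwise adaptation originates in the white noise model. Lepskii [7] discovered the logarithmic loss, and Brown and Low [1] derived it from a constrained risk inequality. Exact constants were found by Lepski and Spokoiny [8] for Hölder classes, by Tsybakov [12] for Sobolev classes, and by Klemelä and Tsybakov [6] for general linear functionals with unknown regularity and radius. Cai and Low [4] described adaptation between convex sets up to constants. For densities, later work includes multivariate adaptive rates (Rebelles [10]) and faster rates at *small* heights (Patschkowski and Rohde [9]). These results do not give the exact constant at a prescribed positive height.

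In this paper we determine that constant. We prove that near a function $g$ the exact adaptive constant is
$$c(\beta,L,g(0))\,\Big(1-\frac{|g|_\beta^2}{L^2}\Big)^{\frac1{4\beta}}\Big(1-\frac{\beta}{\Gamma(g)}\Big)^{r_\beta}, \tag{1.2}$$
where $\Gamma(g)$ is the largest regularity in the scale that is compatible with $g$. Both corrections depend on the height because a density has mass one. A high density must be narrow, so it spends part of the radius on its overall shape. A very high density belongs to none of the smoother classes, so the estimator need not be protected against them. Optimizing (1.2) at a given height brings in a sharp Gagliardo–Nirenberg constant.

For example, take the values $\beta\in\{1,\dots,6\}$ and $L=10$ of the simulations reported in [3], and $q=2$. Heights in $W(1,10)$ range up to $3.83\ldots$. On the densities of this class with
$$f(0)\ge1.384\ldots+t\,(\log n/n)^{1/4},$$
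the best adaptive root mean squared error is asymptotically $2.84\ldots\times(\log n/n)^{1/4}$ if $0\le t<2.84\ldots$. It is of order $n^{-1/4}$ if $t>2.84\ldots$.

Several tools are borrowed. The kernels and the form of the two-point argument come from [12] and [3]. The selection rule is a variant of Lepski's method, close to the intersection of confidence intervals in [5]. The use of a fine grid of regularities to absorb the radius is suggested in [3] and carried out in [6]. A factor of the type $1-\beta/\beta_{\max}$ is familiar for bounded scales [8]. That a fixed Sobolev function has negligible bias is the mechanism of superefficiency [2, 12].

## 2 Results

Fix a closed set $B\subset\mathbb R$ with $\beta_1=\min B>1/2$, and a bound $\bar L\in(0,\infty]$. Both are known to the statistician. A pair $(\beta,L)$ is *admissible* if $\beta\in B$, $0<L\le\bar L$ and $L<\infty$. In [3], $B$ is discrete and $L=\bar L$. The choice $\bar L=\infty$ means that nothing is known about the radius.

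**Definition 2.1** *An estimator $\widehat f_n$ is **weakly adaptive** if $E_f|\widehat f_n-f(0)|^q\le n^{-qr_\beta+o(1)}$ for every admissible $(\beta,L)$ and every fixed $f\in W(\beta,L)$ with $f(0)>0$.*

No uniformity is required, and any logarithmic loss is allowed.

Mass can escape to infinity, so we also need defective densities. Let $\mathcal G$ be the set of continuous $g\ge0$ with $\int g\le1$, and let $\overline W(\beta,L)=\{g\in\mathcal G:|g|_\beta\le L\}$. We write $g_n\to g$ for locally uniform convergence. For admissible $(\beta,L)$ and $g\in\overline W(\beta,L)$, put
$$\Gamma(g)=\sup\{\gamma\in B:\ |g|_\gamma\le\bar L\}\in[\beta,\infty],$$
and denote the number (1.2) by $c_{\rm loc}(\beta,L,g)$. If $\bar L=\infty$, then $\Gamma(g)=\sup B$.

Finally, let
$$A_\beta=\inf\{|g|_\beta^2:\ g\in\mathcal G,\ g(0)=1\},\qquad v(\beta,L)=(L^2/A_\beta)^{1/(2\beta+1)}.$$
Lemma 3.2 shows that $v(\beta,L)$ is the largest height in $W(\beta,L)$, and that $A_1=16/9$ and $A_2=12288/625$.

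### 2.1 The estimation procedure

Choose $\bar\beta_n\to\infty$ with $\bar\beta_n\le\sqrt{\log n}$, and let $B_n=B\cap[\beta_1,\bar\beta_n]$. The growth conditions of [3] imply this restriction. Set
$$\beta_0=\tfrac12(\beta_1+\tfrac12),\qquad a=\min(\tfrac12,\beta_0-\tfrac12),\qquad \epsilon_n=n^{-a/8},\qquad \lambda_n=\log\log n .$$

*First step.* From the first $n_1=\lceil n/\log n\rceil$ observations form the histogram $\tilde f$ with bins of length $n^{-1/4}$. Put $\hat\theta=\tilde f(0)+(\log n)^{-2}$ and
$$\hat\gamma=\sup\{\gamma\in B_n:\ \|f'-\tilde f\|_\infty\le\epsilon_n\text{ for some density }f'\in W(\gamma,\bar L)\}.$$
We take $\hat\gamma=\beta_1$ if this set is empty, and $\hat\gamma=\max B_n$ if $\bar L=\infty$. The histogram takes countably many values, so $\hat\gamma$ is measurable.

*Second step.* Let $m=n-n_1$, $H=n^{-1/(2\hat\gamma)}$ and
$$\mathcal H=\{He^{-j/\log n}:j=0,1,\dots\}\cap[n^{-1/(2\beta_0)},H].$$
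For $h\in\mathcal H$ define $\alpha(h)\in[\beta_0,\hat\gamma]$ by $h^{2\alpha(h)}=1/n$. Let $K_\alpha$ be the kernel with Fourier transform $(1+|u|^{2\alpha})^{-1}$, and let $\nu_\alpha=\|K_\alpha\|_2$. Put
$$\hat f_h=\frac1{mh}\sum_{i>n_1}K_{\alpha(h)}\Big(\frac{X_i}h\Big),\qquad s_h=\nu_{\alpha(h)}\sqrt{\frac{\hat\theta}{mh}},$$
$$t_h=\sqrt{q\log(H/h)}+\lambda_n,\qquad \eta_h=(t_h+\lambda_n)s_h .$$

*Third step.* Start from a statistic $S_n$. By default $S_n=\hat f_H$, but any function of the whole sample is allowed. Project it successively onto the intervals $[\hat f_h-\eta_h,\hat f_h+\eta_h]$, in decreasing order of $h\in\mathcal H$, and finally onto $[0,\log n]$. Call the result $f_n^*$.

### 2.2 Statement of results

**Theorem 2.2** *Let $0<L\le\bar L$ be finite. The first two assertions hold for every choice of $S_n$.*

1. *Let $\beta\in B$, $f_n\in W(\beta,L)$ and $f_n\to g$. For each $\varepsilon>0$,*
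$$E_{f_n}\Big(|f_n^*-f_n(0)|-\big(c_{\rm loc}(\beta,L,g)+\varepsilon\big)\phi_{n,\beta}\Big)_+^q=O(n^{-qr_\beta}). \tag{2.1}$$
*Hence $f_n^*$ is weakly adaptive, and $\limsup\phi_{n,\beta}^{-q}E_{f_n}|f_n^*-f_n(0)|^q\le c_{\rm loc}(\beta,L,g)^q$.*
2. *The estimator $f_n^*$ satisfies (1.1), with the supremum taken over $\beta\in B_n$.*
3. *For the default $S_n$ and $\beta=\max B_n$, its maximal risk over $W(\beta,L)$ is $O(n^{-qr_\beta})$.*

Parts 2 and 3 show that the guarantees of [3] are retained. The next theorem shows that the constant in part 1 cannot be improved at any $g$.

**Theorem 2.3** *Let $\widehat f_n$ be weakly adaptive, $(\beta,L)$ admissible and $g\in\overline W(\beta,L)$. There are $f_n\in W(\beta,L)$ with $\|f_n-g\|_\infty\to0$ and*
$$\liminf_{n\to\infty}\phi_{n,\beta}^{-q}E_{f_n}|\widehat f_n-f_n(0)|^q\ge c_{\rm loc}(\beta,L,g)^q .$$

For the rest of this section fix an admissible pair $(\beta,L)$, write $v=v(\beta,L)$, and define
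$$c_*(\theta)=\max\{c_{\rm loc}(\beta,L,g):\ g\in\overline W(\beta,L),\ g(0)=\theta\},\qquad0\le\theta\le v .$$

**Corollary 2.4** *For a continuous function $\sigma:[0,v]\to(0,\infty)$, let*
$$R_n(\widehat f_n)=\sup_{f\in W(\beta,L)}E_f\left|\frac{\widehat f_n-f(0)}{\sigma(f(0))\,\phi_{n,\beta}}\right|^q .$$
*Every weakly adaptive estimator satisfies*
$$\liminf_{n\to\infty}R_n(\widehat f_n)\ \ge\ \max_\theta\Big(\frac{c_*(\theta)}{\sigma(\theta)}\Big)^q=\lim_{n\to\infty}R_n(f_n^*). \tag{2.2}$$
*Moreover,*
$$c_*(\theta)\le c(\beta,L,\theta)\Big(1-\Big(\frac\theta v\Big)^{2\beta+1}\Big)^{\frac1{4\beta}}\Big(1-\frac\beta{\sup B}\Big)^{r_\beta}, \tag{2.3}$$
*with equality if $\bar L=\infty$. In particular, $c_*(\theta)<c(\beta,L,\theta)$ for all $\theta\in(0,v]$.*

Thus a normalization $\sigma$ is attainable if and only if $\sigma\ge c_*$. The choice $\sigma\equiv1$ gives the ordinary adaptive minimax constant. If $\bar L=\infty$ and $B$ is unbounded, the worst height solves $(\theta/v)^{2\beta+1}=r_\beta$. For $\beta=1$ we then obtain
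$$c_*(\theta)=\Big[\frac{q\theta}2\Big(L^2-\frac{16}9\theta^3\Big)\Big]^{1/4},\qquad\max_\theta c_*(\theta)=\Big(\frac{3^{5/3}q}{32}\Big)^{1/4}L^{2/3}.$$

When $\bar L$ is finite, the rate can change too. Our benchmark is the minimax risk for known $\beta$ and $L$,
$$M_n(\theta)=\inf_{\widehat f_n}\ \sup_{f\in W(\beta,L),\ f(0)\ge\theta}E_f|\widehat f_n-f(0)|^q .$$

**Proposition 2.5** *Uniformly in $0\le\theta<v$ and in large $n$,*
$$M_n(\theta)^{1/q}\asymp\min\big\{v-\theta,\ (v-\theta)^{1/(4\beta)}n^{-r_\beta}\big\}.$$

**Theorem 2.6** *Suppose that $\bar L<\infty$, that $\beta<\sup B$, and that*
$$v_c:=\sup\{v(\gamma,\bar L):\gamma\in B,\ \gamma>\beta\}<v. \tag{2.4}$$
*Put $t_c=c_*(v_c)$ and $F_n(t)=\{f\in W(\beta,L):f(0)\ge v_c+t\phi_{n,\beta}\}$.*

1. *If $0\le t<t_c$, the maximal risk over $F_n(t)$ of every weakly adaptive estimator is at least $(1+o(1))(t_c\phi_{n,\beta})^q$. The estimator $f_n^*$ attains this value.*
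2. *If $t>t_c$, there is an estimator that satisfies (2.1) for all admissible pairs and has maximal risk $O(n^{-qr_\beta})$ over $F_n(t)$.*
3. *For each $\theta\in(v_c,v)$ there is a choice of $S_n$ for which the maximal risk of $f_n^*$ over $\{f\in W(\beta,L):f(0)\ge\theta\}$ is $(1+o(1))M_n(\theta)$.*

Suppose that $\beta$ has a successor $\beta'$ in $B$, as in [3], and that $L=\bar L\to\infty$. Then $v\asymp L^{2/(2\beta+1)}$, while (3.1) below gives $v_c=O(L^{2/(2\beta'+1)})$. So (2.4) holds for large $L$, and $v_c/v\to0$.

**Example.** Let $B=\{1,\dots,6\}$ or $B=\{1,2,\dots\}$, with $L=\bar L=10$ and $\beta=1$. By (3.1), $v(\gamma,10)\le\frac2\pi(20\pi)^{1/7}<1.16$ for $\gamma\ge3$. Therefore
$$v=(225/4)^{1/3}=3.83\ldots,\qquad v_c=v(2,10)=(62500/12288)^{1/5}=1.384\ldots$$
By Lemma 3.2, only one $g$ of height $v_c$ has $\Gamma(g)>1$. It satisfies $\Gamma(g)=2$ and $|g|_1^2=\frac{384}{175}v_c^3$. Hence
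$$t_c=\Big[\frac{qv_c}4\Big(100-\frac{384}{175}v_c^3\Big)\Big]^{1/4},$$
which equals $2.84\ldots$ for $q=2$.

## 3 Auxiliary results

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$, on the density, or on a varying regularity. Sequences may be indexed by any infinite set of integers. We write $\langle\cdot,\cdot\rangle_\beta$ for the inner product associated with $|\cdot|_\beta$.

**Lemma 3.1**

1. *For finite $L$, the functions in $\bigcup_{\beta\ge\beta_1}\overline W(\beta,L)$ are uniformly bounded and uniformly Hölder of order $a$.*
2. *The set $\overline W(\beta,L)$ is compact. If $g_n\to g$ in this set, then $|g_n|_\beta^2=|g|_\beta^2+|g_n-g|_\beta^2+o(1)$.*
3. *If $\bar L<\infty$, $\gamma_n\in B$, $g_n\in\overline W(\gamma_n,\bar L)$ and $g_n\to g$, then $\limsup\gamma_n\le\Gamma(g)$.*

*Consequently $c_{\rm loc}(\beta,L,\cdot)$ is upper semicontinuous, and the maxima in Section 2 are attained.*

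**Proof.** 1. Since $|\mathcal Fg|\le1$, we have $|g|_{\beta_1}^2\le L^2+1$. As $a<\beta_1-1/2$, the Cauchy–Schwarz inequality gives $\int|\mathcal Fg|(1+|u|^a)\,du\le C$. Fourier inversion gives the claim.

2. By the Arzelà–Ascoli theorem and Fatou's lemma, every sequence has a subsequence converging to some $g\in\mathcal G$. A convergent sequence is bounded in $\mathbb L_2$, so $\mathcal Fg_n\to\mathcal Fg$ weakly in $\mathbb L_2$. The transforms are also bounded in $\mathbb L_2(|u|^{2\beta}du)$, so they converge weakly there too. Thus $|g|_\beta\le L$ and $\langle g,g_n-g\rangle_\beta\to0$.

3. Pass to a subsequence with $\gamma_n\to\gamma\le\infty$. Again $\mathcal Fg_n\to\mathcal Fg$ weakly in $\mathbb L_2$. If $\gamma<\infty$, then $\gamma\in B$, and weak lower semicontinuity on each bounded frequency interval gives $|g|_\gamma\le\bar L$.

If $\gamma=\infty$, then $\int_{|u|>M}|\mathcal Fg_n|^2\le2\pi\bar L^2M^{-2\gamma_n}\to0$ for each $M>1$. So $\mathcal Fg$ vanishes outside $[-1,1]$. It follows that $|g|_{\gamma_n}\to0$ and $\Gamma(g)=\infty$. □

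**Lemma 3.2** *For $\theta>0$, the minimum of $|g|_\beta^2$ over $g\in\mathcal G$ with $g(0)=\theta$ equals $A_\beta\theta^{2\beta+1}$. It is attained at a unique function, which is a density. Moreover,*
$$v(\beta,L)\le\frac2\pi\Big(\frac{\pi L^2}{2\beta-1}\Big)^{1/(2\beta+1)}. \tag{3.1}$$
*We have $A_1=16/9$ and $A_2=12288/625$, and the minimizer for $\beta=2$ satisfies $|g|_1^2=\frac{384}{175}\theta^3$.*

The value of $A_1$ is due to Sz.-Nagy [11]. We include the computation for completeness.

**Proof.** The map $g\mapsto\theta g(\theta\,\cdot)$ preserves $\mathcal G$ and multiplies $|g|_\beta^2$ by $\theta^{2\beta+1}$. A minimizer exists by Lemma 3.1, and it is unique by strict convexity. If it had mass $\mu<1$, then $g(\mu\,\cdot)$ would be a density of the same height and smaller seminorm.

For every $M>0$, Fourier inversion gives
$$g(0)\le M/\pi+|g|_\beta M^{1/2-\beta}\big(\pi(2\beta-1)\big)^{-1/2}.$$
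The choice $M=\pi g(0)/2$ yields (3.1).

Let $p_1=(1-|x|)_+^2$ and $p_2=(1-|x|)_+^3(1+3|x|)$. As distributions,
$$-p_1''=4\delta_0-2\cdot\mathbf 1_{[-1,1]},\qquad p_2^{(4)}=96\delta_0-72\cdot\mathbf 1_{[-1,1]}+24(\delta_1+\delta_{-1}).$$
So $\langle p_j,g-p_j\rangle_j\ge0$ whenever $g\ge0$, $|g|_j<\infty$, $g(0)=1$ and $\int g\le\int p_j$. The minimizers are therefore rescalings of $p_j$, and $A_j=|p_j|_j^2(\int p_j)^{2j-1}$. The stated values follow from
$$\textstyle\int p_1=\frac23,\quad|p_1|_1^2=\frac83,\quad\int p_2=\frac45,\quad|p_2|_2^2=\frac{192}5,\quad|p_2|_1^2=\frac{96}{35}.\qquad\square$$

We next collect facts on the kernels. For $\alpha\ge\beta_0$ we have $\|K_\alpha\|_\infty\le C$. Also $|xK_\alpha(x)|\le1/\pi$, since $\mathcal FK_\alpha$ has total variation 2. Thus $\int K_\alpha^2(x)|x|^a\,dx\le C$. The function $\nu_\alpha$ is continuous and has a positive limit at infinity.

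For $\tau=(2\beta-1)/(2\alpha)\in(0,2)$, the substitution $y=|u|^{2\alpha}$ gives
$$b^2(\alpha,\beta):=\frac1{2\pi}\int\frac{|u|^{4\alpha-2\beta}\,du}{(1+|u|^{2\alpha})^2}=\frac{\mathrm{Beta}(2-\tau,\tau)}{2\pi\alpha}.$$
The same substitution gives the first of the identities
$$\nu_\beta^2=(2\beta-1)b_\beta^2,\qquad|K_\beta|_\beta=b_\beta,\qquad K_\beta(0)=\nu_\beta^2+b_\beta^2=2\beta b_\beta^2. \tag{3.2}$$
Uniformly in $\beta\ge\beta_1$, we have
$$b(\alpha,\beta)/b_\beta\to1\quad\text{and}\quad\nu_\alpha/\nu_\beta\to1\qquad\text{as }\alpha/\beta\to1. \tag{3.3}$$

The bias will be controlled by
$$D_f(h)=\frac1{2\pi}\int|\mathcal Ff(u)|\,\frac{|u|^{2\alpha(h)}}{n+|u|^{2\alpha(h)}}\,du .$$

**Lemma 3.3** *Let $f\in W(\beta,L)$, and regard the bandwidths as nonrandom.*

1. *If $h'\le h$, then $|E_f\hat f_{h'}-f(0)|\le D_f(h)+1/n$.*
2. *If $\alpha(h)/\beta\to1$, then $D_f(h)\le(1+o(1))|f|_\beta\,b_\beta h^{\beta-1/2}$.*
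3. *If $\beta$ is fixed, $\alpha(h)\to\beta$, $f_n\in W(\beta,L)$ and $f_n\to g$, then*
$$D_{f_n}(h)\le\Big(\sqrt{L^2-|g|_\beta^2}+o(1)\Big)b_\beta h^{\beta-1/2}.$$

**Proof.** 1. By Fourier inversion, the bias is at most $D_f(h')$. The fraction in the definition of $D_f$ increases with the bandwidth for $|u|\ge1$, and it is at most $1/n$ for $|u|\le1$.

2. This fraction equals $|hu|^{2\alpha}/(1+|hu|^{2\alpha})$ with $\alpha=\alpha(h)$. Apply the Cauchy–Schwarz inequality and (3.3). The argument is valid for any function with finite seminorm.

3. We have $D_{f_n}\le D_{f_n-g}+D_g$. Part 2 and Lemma 3.1 give the stated bound for the first term. In the second term, the frequencies $|u|\le M$ contribute $O(1/n)=o(h^{\beta-1/2})$ for fixed $M$. The other frequencies contribute at most
$$Ch^{\beta-1/2}\Big(\int_{|u|>M}|\mathcal Fg|^2|u|^{2\beta}\,du\Big)^{1/2}.$$
Letting $M\to\infty$ shows that $D_g(h)=o(h^{\beta-1/2})$. □

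## 4 Exponential inequalities and an oracle bound

Let $f\in W(\beta,L)$, with $(\beta,L)$ admissible and $\beta\in B_n$. By Lemma 3.1,
$$\|\tilde f-f\|_\infty\le Cn^{-a/4}+2n^{1/4}U,$$
where $U$ is the Kolmogorov distance between the law of $X_1$ and the empirical law of the first $n_1$ observations. The Dvoretzky–Kiefer–Wolfowitz inequality $P(U>x)\le Ce^{-2n_1x^2}$ gives
$$P_f\big(\|\tilde f-f\|_\infty>\epsilon_n\big)\le\exp(-n^{1/4}).$$
The loss of $f_n^*$ is at most $(\log n)^q$, so this event is negligible in all our bounds.

When analysing $f_n^*$, we therefore condition on an arbitrary value of the histogram with $\|\tilde f-f\|_\infty\le\epsilon_n$. The quantities $\hat\theta,\hat\gamma,\mathcal H$ become nonrandom, and
$$\hat\gamma\ge\beta,\qquad\tfrac12(\log n)^{-2}\le\hat\theta-f(0)\le2(\log n)^{-2}. \tag{4.1}$$
Our estimates hold for every sequence of such values, hence uniformly over them. Put
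$$Z_h=\hat f_h-E_f\hat f_h,\qquad V=\max_{h\in\mathcal H}\big(|Z_h|-t_hs_h\big)_+ .$$

**Lemma 4.1** *Uniformly in $h\in\mathcal H$, we have $E_f|Z_h|^q\le Cs_h^q$. Moreover, $E_fV^q=o(s_H^q)$.*

**Proof.** Since $h\le\exp(-\frac12\sqrt{\log n})$, Lemma 3.1 and (4.1) give
$$\operatorname{Var}_fZ_h\le\frac1{mh}\int K_{\alpha(h)}^2(x)f(hx)\,dx\le\frac{\nu_{\alpha(h)}^2f(0)+Ch^a}{mh}\le s_h^2 .$$
The summands are bounded by $C/(mh)$. Bernstein's inequality yields
$$P_f(|Z_h|>ts_h)\le2\exp\Big(-\frac{t^2}{2(1+\kappa t)}\Big),\qquad\kappa=C(mh\hat\theta)^{-1/2}.$$
As $\beta_0>1/2$, $\kappa$ is bounded by a negative power of $n$. This proves the first claim.

Next, $t_h\to\infty$ and $\kappa t_h^3\to0$, uniformly in $h$. So for $y\ge0$,
$$\frac{(t_h+y)^2}{2(1+\kappa(t_h+y))}\ge\frac{(t_h+y)\,t_h}{2(1+\kappa t_h)}\ge\frac{t_h^2}2-1+y .$$
Integration in $y$ gives
$$E_f\big(|Z_h|-t_hs_h\big)_+^q\le Cs_h^qe^{-t_h^2/2}\le Cs_h^q(h/H)^{q/2}e^{-\lambda_n^2/2}\le Cs_H^qe^{-\lambda_n^2/2}.$$
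It remains to sum over the at most $1+\log^2n$ bandwidths. □

**Lemma 4.2** *For every $h\in\mathcal H$,*
$$|f_n^*-f(0)|\le\eta_h+D_f(h)+\xi_h,\qquad\text{where }\xi_h\ge0\text{ and }E_f\xi_h^q\le Cs_h^q. \tag{4.2}$$
*Also,*
$$|f_n^*-f(0)|\le\max\Big\{|S_n-f(0)|,\ V+\Big(D_f(H)+\frac1n-\lambda_n\min_{h\in\mathcal H}s_h\Big)_+\Big\}. \tag{4.3}$$

**Proof.** The projection of a point $y$ onto an interval $I$ lies within $\max\{|y-f(0)|,\operatorname{dist}(f(0),I)\}$ of $f(0)$. By Lemma 3.3, the interval with index $h'\le h$ is at distance at most
$$V+\big(D_f(h)+1/n-\lambda_ns_{h'}\big)_+$$
from $f(0)$. The last interval $[0,\log n]$ contains $f(0)$. Taking $h=H$ gives (4.3).

Immediately after the projection with index $h$, the error is at most $\eta_h+|\hat f_h-f(0)|$. Applying the same observation to the remaining projections gives (4.2) with $\xi_h=|Z_h|+V+1/n$. The moment bound follows from Lemma 4.1 and $1/n\le s_H\le Cs_h$. □

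## 5 Upper bounds

### 5.1 Proof of Theorem 2.2

We treat parts 1 and 2 together. Let $\beta\in B_n$, possibly depending on $n$, and let $f_n\in W(\beta,L)$. Let $\theta_n\ge f_n(0)$ be bounded, with $\liminf\theta_n\log n>0$. Fix constants $\ell>0$ and $\omega>0$ such that
$$\limsup\,(1-\beta/\hat\gamma)\le\omega. \tag{5.1}$$
Define
$$\Lambda=\frac{\omega q\log n}{2\beta},\qquad h_*=\Big(\frac{\theta_n\Lambda}{(2\beta-1)\ell^2n}\Big)^{\frac1{2\beta}},\qquad\Psi=c(\beta,\ell,\theta_n)\,\omega^{r_\beta}\phi_{n,\beta}.$$
Then $\Lambda\ge\frac12\omega q\sqrt{\log n}$. By (3.2),
$$\ell b_\beta h_*^{\beta-1/2}=\frac{\Psi}{2\beta},\qquad\nu_\beta\sqrt{\frac{\theta_n\Lambda}{nh_*}}=\Big(1-\frac1{2\beta}\Big)\Psi. \tag{5.2}$$

Let $h$ be the largest point of $\mathcal H$ not exceeding $h_*$. It exists because $\log(nh_*^{2\beta})=O(\log\log n)$ and $\beta_0<\beta_1$. Either $e^{-1/\log n}h_*<h\le h_*$, or $h=H\in[n^{-1/(2\beta)},h_*]$. In both cases
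$$\big(1-\beta/\alpha(h)\big)\log n=\log(nh^{2\beta})=O(\log\log n),$$
so $\alpha(h)/\beta\to1$. By (4.1), $\hat\theta\le(1+o(1))\theta_n$.

In the first case, (5.1) gives
$$q\log\frac Hh=\frac{q\log n}{2\beta}\Big(\frac\beta{\alpha(h)}-\frac\beta{\hat\gamma}\Big)\le(1+o(1))\Lambda .$$
Since $\lambda_n^2=o(\Lambda)$, relations (3.3) and (5.2) show that $\eta_h\le(1-\frac1{2\beta}+o(1))\Psi$.

In the second case $h_*/H\le C\Lambda^{1/(2\beta)}$, and so
$$\eta_h=2\lambda_ns_H\le C\lambda_n\Lambda^{-r_\beta}\Psi=o(\Psi).$$

In both cases $s_h\le\eta_h/\lambda_n=o(\Psi)$. Suppose in addition that
$$D_{f_n}(h)\le(1+o(1))\,\ell b_\beta h^{\beta-1/2}. \tag{5.3}$$
Then (4.2) and (5.2) yield
$$|f_n^*-f_n(0)|\le(1+o(1))\Psi+\xi_h,\qquad E_{f_n}\xi_h^q\le Cs_h^q=o(\Psi^q). \tag{5.4}$$

For part 2, take $\theta_n=f_n(0)$, $\ell=L$ and $\omega=1$. Condition (5.1) is trivial, and (5.3) follows from Lemma 3.3(2). The sequences of regularities and densities were arbitrary, so (5.4) proves (1.1).

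For part 1, we first show that $\limsup\hat\gamma\le\Gamma(g)$. This is clear if $\bar L=\infty$. Otherwise, the definition of $\hat\gamma$ provides $\gamma_n\in B$ and $g_n\in W(\gamma_n,\bar L)$ with $\gamma_n\ge\hat\gamma-1/n$ and $\|g_n-f_n\|_\infty\le2\epsilon_n$. Lemma 3.1(3) applies to these sequences.

Now choose constants
$$\theta_n\equiv\theta>g(0),\qquad\ell>\sqrt{L^2-|g|_\beta^2},\qquad\omega>1-\beta/\Gamma(g)$$
such that $c(\beta,\ell,\theta)\omega^{r_\beta}<c_{\rm loc}(\beta,L,g)+\varepsilon$. Then (5.1) holds, and (5.3) follows from Lemma 3.3(3). Here $nh_*^{2\beta}\to\infty$, so $h\ge n^{-1/(2\beta)}$ and $s_h=O(n^{-r_\beta})$. Thus (5.4) gives (2.1).

For part 3, we have $\hat\gamma=\beta$, so $D_f(H)+s_H\le Cn^{-r_\beta}$. Apply (4.3) and Lemma 4.1. □

### 5.2 The upper bound in Proposition 2.5

Put $\Delta=v-\theta$, and let $g_*$ be the density of height $v$ in $W(\beta,L)$. If $f\in W(\beta,L)$ has height at least $\theta$, the parallelogram law and Lemma 3.2 give
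$$|f-g_*|_\beta^2\le4L^2-4\Big|\frac{f+g_*}2\Big|_\beta^2\le4A_\beta\big(v^{2\beta+1}-(v-\Delta/2)^{2\beta+1}\big)\le C\Delta .$$
With $h=(n\Delta)^{-1/(2\beta)}$, consider the estimator
$$v+\frac1{nh}\sum_{i=1}^nK_\beta(X_i/h)-\int K_\beta(x)g_*(hx)\,dx .$$
Its bias is at most $|f-g_*|_\beta\,b_\beta h^{\beta-1/2}$. Since $nh\ge1$, Bernstein's inequality bounds its centred $q$-th absolute moment by $C(nh)^{-q/2}$. Its risk is therefore at most $C(\Delta^{1/(4\beta)}n^{-r_\beta})^q$. The constant estimator $v$ has risk at most $\Delta^q$. □

### 5.3 The upper bounds in Theorem 2.6

Write $\phi_n=\phi_{n,\beta}$. A limit $g$ of densities from $F_n(t)$ has $g(0)\ge v_c$. If $g(0)>v_c$, then $\Gamma(g)=\beta$ and $c_{\rm loc}(\beta,L,g)=0$. So every such limit satisfies $c_{\rm loc}(\beta,L,g)\le t_c$. By (2.1) and compactness, for each $\varepsilon>0$,
$$\sup_{f\in F_n(t)}E_f\big(|f_n^*-f(0)|-(t_c+\varepsilon)\phi_n\big)_+^q=O(n^{-qr_\beta}). \tag{5.5}$$
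This proves the upper bound in part 1.

*Part 2.* Let $\varepsilon=(t-t_c)/3$. Let $T_n$ be the kernel estimator with kernel $K_\beta$ and bandwidth $n^{-1/(2\beta)}$. Its maximal risk on each class $W(\beta,L')$ is $O(n^{-qr_\beta})$. Define
$$f_n^{**}=\begin{cases}T_n&\text{if }f_n^*>v_c+\varepsilon\phi_n\text{ and }|f_n^*-T_n|\le t\phi_n,\\ f_n^*&\text{otherwise.}\end{cases}$$
For $f\in F_n(t)$ put
$$\zeta=\big(|f_n^*-f(0)|-(t_c+\varepsilon)\phi_n\big)_++|T_n-f(0)| .$$
If $\zeta<\varepsilon\phi_n$, both conditions in the definition hold, and the error of $f_n^{**}$ is at most $\zeta$. Otherwise its error is at most $(t_c+\varepsilon)\phi_n+\zeta\le C\zeta$. By (5.5), the maximal risk over $F_n(t)$ is $O(n^{-qr_\beta})$.

We check that (2.1) is preserved on every admissible class $W(\gamma,L')$.

- If $\gamma<\beta$, then $|f_n^{**}-f_n^*|\le t\phi_n=o(n^{-r_\gamma})$.
- If $\gamma=\beta$, the error increases by at most $|T_n-f(0)|$.
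- If $\gamma>\beta$, then $f(0)\le v_c$. A switch to $T_n$ forces $|f_n^*-f(0)|>\varepsilon\phi_n$. On that event, for any fixed $A$ and large $n$,
$$|f_n^{**}-f(0)|\le(1+t/\varepsilon)|f_n^*-f(0)|\le2(1+t/\varepsilon)\big(|f_n^*-f(0)|-A\phi_{n,\gamma}\big)_+ .$$
The right-hand side is controlled by (2.1) for $f_n^*$.

*Part 3.* Let $f\in W(\beta,L)$ with $f(0)\ge\theta>v_c$. Every function within $2\epsilon_n$ of $f$ has height above $v_c$, so $\hat\gamma=\beta$. Then $D_f(H)\le Cn^{-r_\beta}$ and $\min_hs_h\ge n^{-r_\beta}/C$. Since $\lambda_n\to\infty$, the positive part in (4.3) vanishes. Lemma 4.1 gives, unconditionally and uniformly in such $f$,
$$E_f|f_n^*-f(0)|^q\le E_f|S_n-f(0)|^q+o(n^{-qr_\beta}).$$
Choose $S_n$ with maximal risk $(1+o(1))M_n(\theta)$ on this set. The remainder is $o(M_n(\theta))$ by the lower bound in Proposition 2.5, which is proved in Section 6.4. □

## 6 Lower bounds

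### 6.1 The two hypotheses

A narrow perturbation is asymptotically orthogonal to a fixed density. It can therefore use all of the squared radius that the density leaves free.

**Lemma 6.1** *Let $f_0$ be a density with $\theta=f_0(0)>0$ and $\ell^2=L^2-|f_0|_\beta^2>0$. Suppose that $E_{f_0}|\widehat f_n-\theta|^q\le n^{-qr_\gamma+o(1)}$ for some $\gamma>\beta$. Let*
$$0<d<c(\beta,\ell,\theta)(1-\beta/\gamma)^{r_\beta}.$$
*Then, for large $n$, there are $f_n\in W(\beta,L)$ with $\|f_n-f_0\|_\infty\to0$, $f_n(0)=\theta+d\phi_{n,\beta}$ and*
$$\liminf_{n\to\infty}\phi_{n,\beta}^{-q}E_{f_n}|\widehat f_n-f_n(0)|^q\ge d^q .$$

**Proof.** Put $\mu=2q(r_\gamma-r_\beta)=\frac q{2\beta}(1-\beta/\gamma)$, and define
$$w_*(x)=\ell b_\beta^{-1}k^{\beta-1/2}K_\beta(x/k),\qquad k^{2\beta}=\frac{\theta\mu}{(2\beta-1)\ell^2}.$$
By (3.2),
$$|w_*|_\beta=\ell,\qquad\|w_*\|_2^2=\theta\mu,\qquad w_*(0)=c(\beta,\ell,\theta)(1-\beta/\gamma)^{r_\beta}>d .$$
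Smooth compactly supported functions of integral zero are dense for the norm $\|\cdot\|_2+|\cdot|_\beta$, because the integral can be removed by a very wide, flat function. Evaluation at $0$ is continuous for this norm. Approximating $d\,w_*/w_*(0)$ and renormalizing, we obtain $w\in C_c^\infty$ with
$$\int w=0,\qquad w(0)=d,\qquad|w|_\beta<\ell,\qquad\mu_1:=\|w\|_2^2/\theta<\mu .$$

Let $h_n=(\log n/n)^{1/(2\beta)}$, $w_n=\phi_{n,\beta}\,w(\cdot/h_n)$ and $f_n=f_0+w_n$. For large $n$ this is a density. We have $|w_n|_\beta=|w|_\beta$ and $\|w_n\|_2\to0$, so $\langle f_0,w_n\rangle_\beta\to0$. Hence
$$|f_n|_\beta^2\to|f_0|_\beta^2+|w|_\beta^2<L^2 ,$$
and $f_n\in W(\beta,L)$ for large $n$.

On the support of $w_n$, the ratio $w_n/f_0$ tends to zero uniformly. Also $n\int w_n^2/f_0\sim\mu_1\log n$. Under $P_{f_n}$, the log-likelihood ratio $\sum_i\log(f_n/f_0)(X_i)$ therefore has mean $(\frac12\mu_1+o(1))\log n$ and variance $O(\log n)$. Fix $\mu_2\in(\mu_1,\mu)$. By Chebyshev's inequality, uniformly over events $\Omega$,
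$$P_{f_n}(\Omega)\le n^{\mu_2/2}P_{f_0}(\Omega)+o(1).$$

Take $\Omega=\{|\widehat f_n-\theta|>\varepsilon\phi_{n,\beta}\}$ with $0<\varepsilon<d$. Markov's inequality gives $P_{f_0}(\Omega)\le n^{-\mu/2+o(1)}$, so $P_{f_n}(\Omega)\to0$. Outside $\Omega$, the error under $f_n$ is at least $(d-\varepsilon)\phi_{n,\beta}$. Let $\varepsilon\to0$. □

### 6.2 Proof of Theorem 2.3

Let $J_\varepsilon$ be the Fejér density, with Fourier transform $(1-|u|/\varepsilon)_+$. For $\varepsilon\le1$ we have $\|J_\varepsilon\|_\infty\le\varepsilon$, and $|J_\varepsilon|_\gamma\le\varepsilon$ for all $\gamma>1/2$.

For $0<\delta<1$, let $\bar g=g$ if $\bar L<\infty$, and $\bar g=g*J_{1/\delta}$ if $\bar L=\infty$. Set
$$g_\delta=(1-\delta)\bar g+\Big(1-(1-\delta)\int\bar g\Big)J_{\delta\min(1,L)} .$$
This is a density, and $\|g_\delta-g\|_\infty\to0$ as $\delta\to0$. For every $\gamma>1/2$,
$$|g_\delta|_\gamma\le(1-\delta)|g|_\gamma+\delta L. \tag{6.1}$$
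If $\bar L=\infty$, all the seminorms of $g_\delta$ are finite.

If $c_{\rm loc}(\beta,L,g)=0$, take $f_n=g_{1/n}$. Otherwise $g(0)>0$, $|g|_\beta<L$ and $\Gamma(g)>\beta$. Choose $\gamma\in B$ with $\gamma>\beta$ and $|g|_\gamma\le\bar L$. Then $g_\delta$ belongs to an admissible class of regularity $\gamma$. By weak adaptivity, Lemma 6.1 applies with $f_0=g_\delta$.

By (6.1), we can choose $\delta$ small and $1/\gamma$ close to $1/\Gamma(g)$ so that the lemma permits any given $d<c_{\rm loc}(\beta,L,g)$. Thus, for each $j$ and all $n\ge n_j$, some density in $W(\beta,L)$ lies within $1/j$ of $g$ and has normalized risk at least $c_{\rm loc}(\beta,L,g)^q-1/j$. A diagonal choice completes the proof. □

### 6.3 Proof of Corollary 2.4 and of the lower bound in Theorem 2.6

For the inequality in (2.2), apply Theorem 2.3 at a maximizer of $c_{\rm loc}(\beta,L,g)/\sigma(g(0))$. For the matching upper bound, choose densities that nearly attain $R_n(f_n^*)$, extract convergent subsequences, and apply Theorem 2.2(1).

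By Lemma 3.2, the minimum of $|g|_\beta^2/L^2$ at height $\theta$ is $(\theta/v)^{2\beta+1}$. Also $\Gamma(g)\le\sup B$, with equality if $\bar L=\infty$. This proves (2.3) and its case of equality.

For Theorem 2.6(1), let $g$ have height $v_c$ and satisfy $c_{\rm loc}(\beta,L,g)=t_c>0$. Given $d\in(t,t_c)$, choose $\gamma\in B$ with $\gamma>\beta$, $|g|_\gamma\le\bar L$ and $1/\gamma$ sufficiently close to $1/\Gamma(g)$. Then
$$v_c=g(0)\le v(\gamma,\bar L)\le v_c .$$
So $g$ minimizes $|\cdot|_\gamma$ at its height, and it is a density by Lemma 3.2. We may therefore apply Lemma 6.1 with $f_0=g$ itself. The resulting densities have height $v_c+d\phi_{n,\beta}$ and belong to $F_n(t)$. Let $d\uparrow t_c$. □

### 6.4 The lower bound in Proposition 2.5

Keep $\Delta$ and $g_*$ from Section 5.2, and put
$$f_0=(1-\delta)g_*+\delta J_{\min(1,L/2)},\qquad\delta=\frac\Delta{2v}\le\frac12 .$$
Then $f_0(0)\ge\theta+\Delta/2$ and $|f_0|_\beta^2\le L^2-L^2\Delta/(4v)$. Moreover, $f_0\ge v/4$ on an interval $[-h_0,h_0]$ that does not depend on $\Delta$.

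Fix $w\in C_c^\infty(-1,1)$ with $w(0)=1$ and $\int w=0$. For a small constant $\varepsilon>0$, let
$$d=\varepsilon\min\{\Delta,\Delta^{1/(4\beta)}n^{-r_\beta}\},\qquad h=\min\{h_0,(nd^2)^{-1}\},\qquad f_1=f_0\pm d\,w(\cdot/h).$$
Choose the sign so that $\langle f_0,f_1-f_0\rangle_\beta\le0$. We have
$$|f_1-f_0|_\beta^2=d^2h^{1-2\beta}|w|_\beta^2\le C\max\{d^2,\ d^{4\beta}n^{2\beta-1}\}\le C\varepsilon^2\Delta .$$
For small $\varepsilon$, both $f_0$ and $f_1$ therefore belong to $W(\beta,L)$ and have height at least $\theta$.

Finally, $n\int(f_1-f_0)^2/f_0\le Cnd^2h\le C$, so the $\chi^2$ divergence between the two laws of the sample is bounded. The larger error probability of any test between them is then bounded away from zero [13, Theorem 2.2]. Since the two heights differ by $d$, we obtain $M_n(\theta)\ge d^q/C$. □
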